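# Learning to Optimize over More Candidates than Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on a few evaluated sets is often used to choose among many unevaluated ones. Existing guarantees for this task, known as distributional optimization from samples, require more samples than candidates. We ask what is possible with fewer, and answer the question for product distributions. With $n$ elements, $m$ candidates and $M\ge\mathrm{poly}(n)$ samples, the optimal approximation ratio is $\Theta(1+\log n\log m/\log^2M)$ for coverage functions and $\Theta(\log m/\log M)$ for monotone submodular functions, for all $M\le m\le\exp(n^{1/4})$. In particular, $\exp(\Theta(\sqrt{\log n\log m}))$ samples are necessary and sufficient for choosing a nearly optimal candidate under an unknown coverage function. The reduction to PMAC learning needs $\Omega(m)$. For large $m$, we also give an algorithm that uses $m^{o(1)}$ samples and $m^{1+o(1)}$ time.

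## 1. Introduction

Submodular objectives in machine learning are usually estimated from data. In influence maximization, for example, the expected spread of a seed set is a coverage function (Kempe et al., 2003), and it is known only through past cascades. Coverage functions are learnable in the PMAC model of Balcan & Harvey (2011) within any constant factor above one (Badanidiyuru et al., 2012). Yet polynomially many samples do not suffice to maximize them within a constant factor under a cardinality constraint (Balkanski et al., 2017). Positive results for this problem of *optimization from samples* (OPS) assume more, such as bounded curvature (Balkanski et al., 2016), samples that reveal the covered items (Chen et al., 2020), or accuracy along the optimizer's trajectory (Qian et al., 2026).

Rosenfeld et al. (2018) changed the benchmark. In *distributional optimization from samples* (DOPS), the algorithm competes with the best of $m$ random candidates. We state their criterion for a fixed distribution, with ratios written as $\alpha\ge1$.

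**Definition 1** ($\alpha$-DOPS over $\mathcal D$). *A class $\mathcal F$ of functions $2^{[n]}\to\mathbb R_+$ is $\alpha$-DOPS over $\mathcal D$ with $M$ samples if some algorithm $\mathcal A$ satisfies the following for all $f\in\mathcal F$. With probability at least $1-\delta$, training on $M$ independent pairs $(S,f(S))$ with $S\sim\mathcal D$ yields a possibly randomized rule $\mathcal A(\mathcal T)\in\mathcal T$ such that*

$$\mathbb P_{\mathcal T\sim\mathcal D^m}\Big[f(\mathcal A(\mathcal T))\ge\tfrac1\alpha\max_{S\in\mathcal T}f(S)\Big]\ge1-\epsilon .$$

Rosenfeld et al. allow $M$ to be polynomial in $m$, and show that DOPS over all distributions is then equivalent to PMAC learning. Their reduction learns $f$ outside an event of probability about $\epsilon/m$, and they exhibit a class for which this is optimal. Their direct algorithm also has a sample bound linear in $m$, unless the target is relaxed to a top quantile. They note that OPS is the limit $m\to\infty$.

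Coverage functions are therefore easy when the samples far outnumber the candidates, and hard when every feasible set is a candidate. We ask about the range in between: *how many candidates can $M$ samples handle?*

Our main result concerns coverage functions with unknown cover sets and weights, under product distributions. For any fixed $\gamma>0$, a $(1+\gamma)$-approximation is possible for up to

$$m=M^{\Theta(\log M/\log n)}$$

candidates, and this is tight. The best candidate then lies in a tail of the distribution that the training set almost never visits. To our knowledge, no bound sublinear in $m$ was known for this problem. PMAC learners for product distributions (Balcan & Harvey, 2011; Feldman & Kothari, 2014; Feldman & Vondrák, 2016) cannot give one through the reduction, as we show in Sec. 4.2.

We then determine, up to constants, how the ratio deteriorates beyond this point. General monotone submodular functions behave differently. With $m^\theta$ samples their optimal ratio lies asymptotically between $1/\theta$ and $1/\theta+1$, so a constant ratio requires a power of $m$. Lastly, we give a nearly linear-time algorithm for coverage functions.

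The closest precedent for our square-root bound is approximate inclusion–exclusion (Linial & Nisan, 1990), which estimates the size of a union of $k$ sets from their intersections of order $O(\sqrt k)$. Here the intersections are not given, the sets may have size linear in $n$, and $\log m/\log n$ takes the place of $k$. We extrapolate in a complex noise parameter, an idea used earlier in population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017; De et al., 2020).

## 2. Optimizing beyond the samples

In this section we determine the sample complexity of nearly optimal selection for coverage functions. We first fix the distributions. Throughout, $n\ge3$.

**Definition 2.** *A **regular product distribution** fills $k\le n$ independent slots $X_i\sim\mathcal D_i$, each with an element of $[n]$ or a blank, and returns the set of elements drawn. Every possible outcome of a slot has probability at least $1/n$.*

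One example includes each element independently with a probability in $[1/n,1-1/n]$. Another is $\mathcal U_{n,k}$, which draws $k$ uniform elements with replacement. Adding dummy elements accommodates any inverse-polynomial probabilities.

We assume that $\mathcal D$ is known. An algorithm can then draw the slots conditionally on the observed set, so we identify sets with slot vectors. The support has at most $n^n$ such vectors.

A *coverage function* has the form $f=\sum_{A\subseteq[n]}w_Ac_A$, where $w_A\ge0$ and $c_A(S)=\mathbb 1\{S\cap A\ne\emptyset\}$. Its *weight* is $W=f([n])$. We may delete from every $A$ the elements that never occur. Each remaining element occurs with probability at least $1/n$, so

$$W\le\sum_af(\{a\})\le n^2\,\mathbb Ef. \tag{1}$$

A *$t$-resample* of $x$ keeps each slot independently with probability $t$ and redraws it otherwise. Let $T_th(x)$ be the mean of $h$ on a $t$-resample of $x$. This is a polynomial in $t$, so $T_z$ is defined for complex $z$. Besides the $L_q(\mathcal D)$ norms, we use the norm

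$$\|h\|_*=\mathbb E\max_{j\le m}|h(X^j)|,\qquad X^1,\dots,X^m\overset{iid}\sim\mathcal D .$$

It satisfies $\|h\|_1\le\|h\|_*\le m^{1/q}\|h\|_q$ for $q\ge1$. By Jensen's inequality, $\|T_th\|_*\le\|h\|_*$ for $t\in[0,1]$. The following facts are proved in the appendix.

**Lemma 1.** *Let $f\ge0$ be monotone and submodular, and let $\ell=1+\ln n$.*

*(a) $T_tf\ge tf$ pointwise for $t\in[0,1]$.*

*(b) Let $Z$ be the maximum of $f$ over finitely many independent sets, each made of independent slots with arbitrary laws. If every element that can occur has marginal values at most $b$, then $\operatorname{Var}Z\le b\,\mathbb EZ$.*

*(c) $\|T_th\|_{\ell/(6t)}\le\|h\|_\ell$ for all $h$ and all $0<t\le1/6$.*

*(d) If $m\ge n^{13}$, then $\|f\|_{2\ell}\le48\|f\|_*$.*

### 2.1. If $\log^2M\gg\log n\log m$ then coverage functions are in DOPS

**Theorem 1.** *For all $\gamma,\epsilon\in(0,1)$ there is a constant $C$ such that, for $m\ge n^C$, coverage functions are $(1+\gamma)$-DOPS over every regular product distribution with*

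$$M=\exp\big(C\sqrt{\ln n\,\ln m}\big)\ln(2/\delta)\quad\text{samples.}$$

The proof has two steps. The first shows that if two coverage functions are close on average, then their slightly smoothed versions are close on all the candidates. Hypercontractivity gives this under heavy smoothing. Analytic continuation carries it to light smoothing.

**Lemma 2** (Extrapolation). *Let $f,g$ be coverage functions, $V=\|f\|_*+\|g\|_*$, $m\ge n^{13}$ and $0<\sigma\le1/2$. If $\|f-g\|_1\le\eta V$ with $m^{-4}\le\eta<1$, then*

$$\|T_{1-\sigma}(f-g)\|_*\le48V\exp\Big(-\frac{\sigma\ln^2(1/\eta)}{384\,\ln n\,\ln m}\Big).$$

*Proof.* Let $h=f-g$, $\rho=1-\sigma$ and $\tau=\ln(1/\eta)/(24\ln m)\le1/6$.

*Heavy smoothing.* Lemma 1(d) gives $\|h\|_{2\ell}\le48V$. By Hölder's inequality,

$$\|h\|_\ell\le\|h\|_1^{1/(2\ell-1)}\|h\|_{2\ell}^{1-1/(2\ell-1)}\le48V\eta^{1/(2\ell)}.$$

Since $m^{6\tau}=\eta^{-1/4}$, Lemma 1(c) implies

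$$\|T_th\|_*\le m^{6t/\ell}\|h\|_\ell\le48V\eta^{1/(4\ell)}\qquad(0<t\le\tau).\tag{2}$$

*Complex smoothing.* Fix $A$, and let $q_i=\mathcal D_i(A)$ and $\lambda=\sum_iq_i$. Independence gives

$$1-T_zc_A(x)=\prod_{i:\,x_i\in A}(1-z)(1-q_i)\prod_{i:\,x_i\notin A}(1-q_i+q_iz).\tag{3}$$

On the disc $|z-\frac12|\le\frac12$ we have $|z|\le1$ and $|1-z|\le1$. Every factor therefore has modulus at most one, and $|T_zc_A(x)|\le2$. If $c_A(x)=0$, the $i$th factor is within $q_i$ of one, so

$$|T_zc_A(x)|\le\min(2,\lambda)\le3(1-e^{-\lambda})\le3\,\mathbb Ec_A .$$

Summing over $A$ gives $|T_zf(x)|\le2f(x)+3\mathbb Ef$. Hence on the disc

$$\|T_zf\|_*\le5\|f\|_*,\qquad\|T_zh\|_*\le5V.\tag{4}$$

*Continuation.* Choose an index $J$ and a sign $\xi$, as functions of the candidates, so that $\xi\,T_\rho h(X^J)=\max_j|T_\rho h(X^j)|$. The polynomial $P(z)=\mathbb E[\xi\,T_zh(X^J)]$ satisfies $|P(z)|\le\|T_zh\|_*$, with equality at $z=\rho$.

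Put $a=\tau/(1-\tau)$ and $R=\rho/\sigma>a$. Consider the map

$$\zeta\mapsto z=\frac w{1+w},\qquad w=\sqrt{\zeta^2+a^2}.$$

It sends the half-plane $\operatorname{Re}\zeta>0$ holomorphically into the disc. It sends the boundary segment $[-ia,ia]$ to $[0,\tau]$, and the point $\zeta_0=\sqrt{R^2-a^2}$ to $\rho$. The Poisson kernel at $\zeta_0$ gives this segment mass

$$\tfrac2\pi\arctan(a/\zeta_0)=\tfrac2\pi\arcsin(a/R)\ge\tau\sigma/2 .$$

The log-modulus of a bounded holomorphic function is at most the Poisson integral of its boundary values. Applying (2) on the segment and (4) elsewhere yields $|P(\rho)|\le48V\eta^{\tau\sigma/(8\ell)}$. The claim follows from $\ell\le2\ln n$. □

The second step turns a score $\tilde f\approx T_{1-\sigma}f$ into a selection rule. A candidate with a high smoothed value may itself be poor. We therefore score a perturbed copy of each candidate and return the original.

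> **Algorithm 1** SELECT$(\tilde f,\sigma,\mathcal T=\{X^1,\dots,X^m\})$
>
> 1. Draw an independent $(1-\sigma)$-resample $Y^j$ of each $X^j$.
> 2. Let $J$ be the first index maximizing $\tilde f(Y^j)$.
> 3. Return $X^J$.

**Lemma 3.** *Let $f$ be a coverage function, $\sigma=\gamma\epsilon^2/300$ and $m\ge n\ln(2/\epsilon)$. If $\|\tilde f-T_{1-\sigma}f\|_*\le4\sigma\|f\|_*$, then Algorithm 1 is a $(1+\gamma)$-approximation with probability at least $1-\epsilon$.*

*Proof.* Let $\rho=1-\sigma$ and $Z=\max_jf(X^j)$. We may assume that $\mathbb EZ=\|f\|_*>0$. The pair $(X^j,Y^j)$ is exchangeable. Thus the $Y^j$ are independent draws from $\mathcal D$, and given all of them, $X^j$ is a $\rho$-resample of $Y^j$. Using the hypothesis twice and then Lemma 1(a),

$$\mathbb Ef(X^J)=\mathbb E\,T_\rho f(Y^J)\ge\|T_\rho f\|_*-8\sigma\|f\|_*\ge(1-9\sigma)\mathbb EZ .$$

Next, $Z\ge\epsilon\,\mathbb EZ/8$ with probability at least $1-\epsilon/2$. To see this, let $b$ be the largest singleton value. If $b\ge\epsilon\,\mathbb EZ/8$, it suffices that some candidate contain the best element, which fails with probability at most $e^{-m/n}\le\epsilon/2$. Otherwise, Lemma 1(b) and Chebyshev's inequality give $\mathbb P[Z<\mathbb EZ/2]\le4b/\mathbb EZ\le\epsilon/2$.

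When $Z\ge\epsilon\,\mathbb EZ/8$, failure implies $Z-f(X^J)>\gamma\epsilon\,\mathbb EZ/16$. The left side is nonnegative and has mean at most $9\sigma\,\mathbb EZ$. By Markov's inequality, this event has probability at most $144\sigma/(\gamma\epsilon)\le\epsilon/2$. □

*Proof of Theorem 1.* Let $g$ be a coverage function of minimum weight that agrees with the samples. Its weight is at most $W$, so it lies in the convex hull of the $2^n$ functions $Wc_A$. By Massart's lemma, this hull has Rademacher complexity at most $W\sqrt{2n/M}$. The Rademacher generalization bound and the contraction lemma (Mohri et al., 2018) give, with probability at least $1-\delta$,

$$\|f-g\|_1\le2W\sqrt{\frac{2n}M}+W\sqrt{\frac{\ln(1/\delta)}{2M}}\le4n^2\sqrt{\frac{n+\ln(1/\delta)}M}\;\|f\|_*,\tag{5}$$

where the last step uses (1).

Take $\sigma$ as in Lemma 3, let $\rho=1-\sigma$, and define $\eta<1$ by

$$\ln^2(1/\eta)=384\,\sigma^{-1}\ln(48/\sigma)\,\ln n\,\ln m .$$

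For large $C$ we have $\eta\ge m^{-4}$, and (5) is at most $\eta\|f\|_*$. Lemma 2 then bounds $\Delta=\|T_\rho(f-g)\|_*$ by $\sigma(\|f\|_*+\|g\|_*)$. Moreover,

$$\rho\|g\|_*\le\|T_\rho g\|_*\le\|f\|_*+\Delta .$$

Together these give $\|g\|_*\le3\|f\|_*$, and so $\Delta\le4\sigma\|f\|_*$. Lemma 3 applies with $\tilde f=T_\rho g$. □

### 2.2. If $\log^2M\ll\log n\log m$ then coverage functions are not in DOPS

For tightness, we hide a valuable block that some candidate contains but that the samples barely touch. Good and bad blocks, and the functions $1-(1-q)^{|S|}$, come from Balkanski et al. (2017). We obtain the sharp dependence on $M$ by using one inequality for polynomials to handle all blocks at once.

**Theorem 2.** *Let $10k^3<n$, $n^2\le m\le n^{k+1}$ and $\epsilon,\delta\le1/3$. Put*

$$L=\lfloor\log_nm\rfloor-1,\qquad r=\Big\lceil\frac{\ln(10M)}{\ln(n/(10k^3))}\Big\rceil .$$

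*Over $\mathcal U_{n,k}$ with $M$ samples, coverage functions are not $\alpha$-DOPS for any $\alpha<L/(4r^2)$. Monotone submodular functions are not $\alpha$-DOPS for any $\alpha<L/r$.*

*Proof.* Fix disjoint blocks $G_1,\dots,G_{10k}$ of size $L\le k$, with union $G$. We construct functions $f_1,\dots,f_{10k}$ and a number $B$ with two properties:

(i) $f_j(S)$ does not depend on $j$ when $|S\cap G|\le r$.

(ii) $|S\cap G_j|\le f_j(S)\le|S\cap G_j|+B$ for all $S$.

For submodular functions, take $f_j(S)=|S\cap G_j|+\min\{r,|S\cap(G\setminus G_j)|\}$ and $B=r$.

For coverage functions we use Markov's polynomial inequality: $|P'(0)|\le2r^2\max_{[0,1]}|P|$ whenever $\deg P\le r$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\psi$ on $[0,1]$, of total variation at most $2r^2$, with $\int P\,d\psi=P'(0)$ for all such $P$.

Let $\xi\in\{\pm1\}^{10k}$ be uniform, and let $G_\xi$ be the union of the blocks with sign $+1$. Put

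$$c_{q,\xi}(S)=1-(1-q)^{|S\cap G_\xi|}.$$

This is the probability that $S$ meets a $q$-random subset of $G_\xi$, so it is a coverage function. Define

$$f_j(S)=|S\cap G_j|+2\,\mathbb E_\xi\int c_{q,\xi}(S)\;d\big(|\psi|-\xi_j\psi\big)(q).$$

The measure $|\psi|-\xi_j\psi$ is nonnegative and has expected mass at most $2r^2$. Hence $f_j$ is a coverage function, and (ii) holds with $B=4r^2$. If $|S\cap G|\le r$, then

$$2\,\mathbb E_\xi\Big[\xi_j\int c_{q,\xi}(S)\,d\psi\Big]=2\,\mathbb E_\xi\big[\xi_j|S\cap G_\xi|\big]=|S\cap G_j| .$$

The terms that depend on $j$ cancel, which proves (i).

Now draw $j$ uniformly, and let $\hat S$ be the algorithm's output when its samples are labeled by $f_1$. Each of the following events has probability at least $0.9$.

- Every sample has $|S\cap G|\le r$, since each violates this with probability at most $(k|G|/n)^r\le1/(10M)$.
- Some candidate contains $G_j$, since each does so with probability at least $n^{-L}$, and $m\ge n^{L+1}$.
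- $\hat S$ misses $G_j$, since it is independent of $j$ and meets at most $k$ blocks.

When all three hold, the algorithm also outputs $\hat S$ on $f_j$. It obtains at most $B$, while some candidate has value at least $L$. For some $j$, it therefore fails at every ratio below $L/B$ with probability at least $0.7>\epsilon+\delta$. □

The same functions show that Theorem 1 needs an assumption such as independence. Take $r=1$ and ten blocks of size $n/10$. Let $\mathcal D$ return each block with probability $10/m$, and a uniform singleton otherwise. With $M\le m/1000$, the same argument rules out every ratio below $n/40$.

## 3. Trading samples for approximation

We now match Theorem 2 at every ratio. The key fact is that a very rare high value forces a less rare region of proportionally high values, and this region is simple enough to be found from samples.

### 3.1. A halfspace of good sets

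A *halfspace* is a set of the form $\{x:\sum_ia_i(x_i)>a_0\}$. The proof below combines partial enumeration (Sviridenko, 2004) with the differential inequality of Calinescu et al. (2007). It replaces a rare event by a product measure, as in mean-field large deviations (Chatterjee & Dembo, 2016). We write $f(a\mid S)=f(S\cup\{a\})-f(S)$, which is zero for a blank.

**Lemma 4.** *For all $\gamma,\beta\in(0,1/2)$ there is a constant $C$ with the following property. Let $f\ge0$ be monotone and submodular, let $\theta\in(0,1]$, and suppose that $\mathcal D(f\ge v)\ge e^{-\Lambda}$. Put $u=(1-2\gamma)(1-e^{-\theta})v$. Then some halfspace $H$ satisfies*

$$\mathcal D(H)\ge n^{-C}e^{-\theta\Lambda},\qquad\mathcal D(f<u\mid H)\le\beta .$$

*Proof.* Let $s=\lceil8/(\gamma^3\beta)\rceil$. For each $x$ with $f(x)\ge v$, choose $\min(s,k)$ slots greedily by marginal value, and record their positions and contents. There are at most $n^{2s}$ records.

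Let $\nu$ be $\mathcal D$ conditioned on $f\ge v$ and on the most likely record, and let $K$ be the set of recorded elements. Then $\mathrm{KL}(\nu\|\mathcal D)\le\Lambda+2s\ln n$. Greedy gains are nonincreasing, so $f(x_i\mid K)\le f(K)/s$ for every unrecorded slot $i$ and every $x$ in the support of $\nu$.

*A product measure.* Put $t_0=\theta/(1+\gamma)$. Let $\mu$ fix the recorded slots and fill the others independently. Slot $i$ is drawn from the marginal $\nu_i$ with probability $t_0$, and from $\mathcal D_i$ otherwise. Since $\mathcal D$ is a product, $\sum_i\mathrm{KL}(\nu_i\|\mathcal D_i)\le\mathrm{KL}(\nu\|\mathcal D)$. By convexity,

$$\kappa:=\mathrm{KL}(\mu\|\mathcal D)\le t_0\Lambda+3s\ln n .$$

*Its value.* Let $Y_t$ contain $K$ together with, for each unrecorded $i$ independently with probability $t$, a draw from $\nu_i$. Write $Y_t^{-i}$ when slot $i$ is omitted. Let $F(t)=\mathbb Ef(Y_t)$, and draw $x\sim\nu$ independently. Summing over unrecorded slots, submodularity and monotonicity give

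$$F'(t)=\sum_i\mathbb Ef(x_i\mid Y_t^{-i})\ge\sum_i\mathbb Ef(x_i\mid Y_t)\ge v-F(t).$$

Thus $F(t_0)\ge(1-e^{-t_0})v\ge(1-e^{-\theta})v/(1+\gamma)$, and so $(1-\gamma)F(t_0)\ge u$. Lemma 1(b), applied to $f(K\cup\cdot)$, gives

$$\operatorname{Var}f(Y_{t_0})\le f(K)F(t_0)/s\le F(t_0)^2/s .$$

A draw from $\mu$ contains a copy of $Y_{t_0}$. By Chebyshev's inequality, $\mu(f<u)\le1/(s\gamma^2)\le\gamma\beta/8$.

*Passing to a halfspace.* Let $\varphi=d\mu/d\mathcal D$ and $H_y=\{\varphi>y\}$ for $y>0$. These sets are halfspaces, because $\ln\varphi$ is a sum over slots and $-\infty$ can be replaced by a large negative weight. The measure $\mu$ is the mixture of the measures $\mathcal D(\cdot\mid H_y)$ with weights $\mathcal D(H_y)\,dy$.

Put $B=(1+\gamma)(\kappa+1)$. Since $\varphi\ln(1/\varphi)\le1$, we have $\mathbb E_\mu(\ln\varphi)_+\le\kappa+1$. By Markov's inequality, the levels $y\le e^B$ have total weight

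$$\mathbb E_{\mathcal D}\min(\varphi,e^B)\ge\mu(\varphi\le e^B)\ge\gamma/2 .$$

Among them, the levels with $\mathcal D(H_y)<\gamma e^{-B}/4$ have weight at most $\gamma/4$. The levels with $\mathcal D(f<u\mid H_y)>\beta$ have weight at most $\gamma/8$. Some level has neither defect, and $B\le\theta\Lambda+6s\ln n+2$. □

### 3.2. Monotone submodular functions

**Theorem 3.** *For all $\gamma,\epsilon\in(0,1)$ there is a constant $C$ such that, whenever $\theta\in(0,1]$ and*

$$n^Cm^\theta\ln(2/\delta)\le M\le m,$$

*monotone submodular functions are $\frac{1+\gamma}{1-e^{-\theta}}$-DOPS over every regular product distribution with $M$ samples.*

*Proof.* Let $\beta=\epsilon/106$, and let $v$ be the largest value with $\mathcal D(f\ge v)\ge\beta/m$. With probability at least $1-\beta$, no candidate exceeds $v$. Lemma 4, with $\gamma/4$ in place of $\gamma$, gives a halfspace $H^\star$ and a threshold $u^\star\ge(1-e^{-\theta})v/(1+\gamma)$ such that

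$$\mathcal D(H^\star)\ge p:=n^{-C_0}m^{-\theta},\qquad\mathcal D(f<u^\star\mid H^\star)\le\beta .$$

Here $C_0$ depends only on $\gamma$ and $\epsilon$.

Let $\hat{\mathcal D}$ be the empirical distribution. The algorithm finds a halfspace $H$ and a threshold $u$, with $u$ as large as possible, subject to

$$\hat{\mathcal D}(H)\ge p/4,\qquad\hat{\mathcal D}(H\cap\{f<u\})\le12\beta\,\hat{\mathcal D}(H).\tag{6}$$

It returns the first candidate in $H$, or any candidate if there is none.

Halfspaces have VC dimension at most $n^2+1$, and the support has at most $n^n$ points. By Sauer's lemma there are $e^{O(n^4)}$ events $E$ of the forms $H$ and $H\cap\{f<u\}$. For large $C$, the multiplicative Chernoff bound shows that with probability at least $1-\delta$ they all satisfy

$$\tfrac12\mathcal D(E)-\tfrac{\beta p}4\le\hat{\mathcal D}(E)\le2\mathcal D(E)+\tfrac{\beta p}4 .$$

In that case $\hat{\mathcal D}(H^\star)\ge\mathcal D(H^\star)/4$ and $\hat{\mathcal D}(H^\star\cap\{f<u^\star\})\le3\beta\mathcal D(H^\star)$. So $(H^\star,u^\star)$ satisfies (6), and $u\ge u^\star$. For the chosen pair, the same inequalities give

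$$\mathcal D(H)\ge\hat{\mathcal D}(H)/4\ge p/16,\qquad\mathcal D(H\cap\{f<u\})\le26\beta\hat{\mathcal D}(H)\le104\beta\mathcal D(H).$$

Since $m\ge M$, some candidate lies in $H$ except with probability $e^{-mp/16}\le\beta$. The first such candidate has law $\mathcal D(\cdot\mid H)$. The total failure probability is at most $106\beta=\epsilon$. □

### 3.3. The optimal ratios

For coverage functions, a larger ratio is obtained by ignoring most of the candidates.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is a constant $C$ such that, for $\alpha\ge8$ and $m\ge n^C$, coverage functions are $\alpha$-DOPS over every regular product distribution with*

$$M=n^C\exp\big(C\sqrt{\ln n\,\ln m/\alpha}\big)\ln(2/\delta)\quad\text{samples.}$$

*Proof.* Put $\theta=8/\alpha$ and $m'=\min\{m,\lceil n^{C_1}m^\theta\rceil\}$, where $C_1$ is large in terms of $\epsilon$. Apply Theorem 1 to the first $m'$ candidates, with ratio $2$ and failure probability $\epsilon/3$. This uses the stated number of samples. If $m'=m$, we are done.

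Otherwise, let $v$ be the largest value with $\mathcal D(f\ge v)\ge\epsilon/(3m)$. With probability at least $1-\epsilon/3$, no candidate exceeds $v$. Lemma 4 with $\gamma=\beta=1/4$, together with $1-e^{-\theta}\ge\theta/2$, gives

$$\mathcal D(f\ge2v/\alpha)\ge n^{-O_\epsilon(1)}m^{-\theta}.$$

Hence one of the first $m'$ candidates has value at least $2v/\alpha$, with probability at least $1-\epsilon/3$. A union bound completes the proof. □

**Corollary 1.** *Fix $\epsilon=\delta=1/3$ and a large constant $C$. Let $n$ be large, $k\le n^{1/4}$ and $n^C\le M\le m\le n^{k+1}$. The optimal DOPS ratio over $\mathcal U_{n,k}$ is*

$$\Theta\Big(1+\frac{\log n\,\log m}{\log^2M}\Big)\ \text{for coverage functions},\qquad\Theta\Big(\frac{\log m}{\log M}\Big)\ \text{for monotone submodular functions}.$$

*Suppose also that $k=n^{o(1)}$, $\log_nm\to\infty$ and $M=m^\theta$ for a fixed $\theta\in(0,1)$. Then the second ratio lies between $1/\theta-o(1)$ and $1/\theta+1+o(1)$.*

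*Proof.* The upper bounds follow from Theorem 4, and from Theorem 3 with exponent $\ln M/(2\ln m)$. The lower bounds follow from Theorem 2, in which $L=\Theta(\log_nm)$ and $r=\Theta(\log_nM)$.

Under the additional assumptions, $L/r\to1/\theta$. Theorem 3 applies with any fixed exponent below $\theta$ and any fixed $\gamma$, and $1/(1-e^{-\theta})\le1+1/\theta$. □

At $m=n^{k+1}$, the candidates contain an optimal set of size at most $k$ with probability at least $1-e^{-n}$. The corollary thus covers the whole passage from DOPS to OPS over $\mathcal U_{n,k}$.

## 4. Selecting at scale

The algorithms above may take time exponential in $n$, which Definition 1 permits. In this section we give a fast algorithm for coverage functions, and then compare our approach with PMAC learning.

### 4.1. A nearly linear-time algorithm

The continuation step can be carried out by an explicit linear formula of Carleman type (Aizenberg, 1993). The resulting score is a weighted sum of the training labels, so no surrogate has to be fitted.

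**Theorem 5.** *For all $\gamma,\epsilon\in(0,1)$ there is a constant $C$ such that, for $\ln m\ge C\ln^2n$, coverage functions are $(1+\gamma)$-DOPS over every regular product distribution with $M=n^{C\sqrt{\ln m}}\ln(2/\delta)$ samples. Given slot vectors, the algorithm uses $mM\,\mathrm{poly}(n)$ arithmetic operations.*

For fixed $\delta$ and $\ln m/\ln^2n\to\infty$, this is $m^{o(1)}$ samples and $m^{1+o(1)}$ time.

*Proof.* Take $\sigma$ as in Lemma 3, and put $\rho=1-\sigma$, $R=\rho/\sigma$ and $\tau=1/\sqrt{\ln m}\le1/8$. Define $e_j$ by

$$\prod_i\Big(1-z+z\,\frac{\mathbb 1\{x_i=y_i\}}{\mathcal D_i(y_i)}\Big)=\sum_jz^je_j(x,y).$$

These coefficients are computable in polynomial time and satisfy $|e_j|\le n^{2j}$. We have $T_zf=\sum_jz^jf_j$, where $f_j(y)=\mathbb E[f(X)e_j(X,y)]$.

*Truncation.* If $|z|=2\tau$, the $i$th factor in (3) has modulus at most $(1+2\tau)^{\mathbb 1\{x_i\in A\}}e^{-(1-2\tau)q_i}$. Its moment of order $1/(2\tau)$ is therefore at most $(1+(e-1)q_i)e^{-3q_i}\le1$. By independence, $\|1-T_zc_A\|_*\le m^{2\tau}$. With (1), this gives $\|T_zf\|_*\le2n^2m^{2\tau}\|f\|_*$. Cauchy's estimate now yields

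$$\Big\|\sum_{j>d}z^jf_j\Big\|_*\le2^{1-d}n^2m^{2\tau}\|f\|_*\qquad(|z|\le\tau).\tag{7}$$

*Continuation.* Let $\kappa=2\ln(5/\sigma)/(\tau\sigma)$. On $\operatorname{Re}w>0$, define

$$\Phi(w)=\exp\Big(-\frac{i\kappa}\pi\operatorname{Log}\frac{w+i\tau}{w-i\tau}\Big).$$

This function is bounded and holomorphic. Its boundary modulus at $w=it$ is $e^\kappa$ for $|t|<\tau$ and $1$ for $|t|>\tau$. Also, $\Phi(R)=\exp(\frac{2\kappa}\pi\arctan\frac\tau R)\ge5/\sigma$. Writing $z_t=it/(1+it)$, the Poisson formula gives

$$T_\rho f=\int_{\mathbb R}\omega(t)\,T_{z_t}f\;dt,\qquad\omega(t)=\frac{\Phi(it)}{\Phi(R)}\cdot\frac R{\pi(R^2+t^2)} .$$

By (4), the range $|t|>\tau$ contributes at most $\sigma\|f\|_*$ in norm. On $|t|<\tau$ we have $|z_t|\le\tau$, so truncating at degree $d$ costs at most $e^\kappa$ times the bound in (7). This is at most $\sigma\|f\|_*$ for some $d=O(\sqrt{\ln m})$. Hence

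$$\Big\|T_\rho f-\sum_{j\le d}a_jf_j\Big\|_*\le2\sigma\|f\|_*,\qquad a_j=\operatorname{Re}\int_{-\tau}^\tau\omega(t)z_t^j\,dt,\qquad|a_j|\le e^\kappa .$$

*Estimation.* Let $\tilde f(y)$ be the average of $f(X)\sum_{j\le d}a_je_j(X,y)$ over the training samples $X$. By (1), each term has absolute value at most $n^{O(d)}\|f\|_*$. Apply Hoeffding's inequality and a union bound over the at most $n^n$ vectors $y$. With probability at least $1-\delta$, the score $\tilde f$ is everywhere within $\sigma\|f\|_*$ of its mean.

The $a_j$ depend only on $m$ and $\sigma$. Computing them to precision $n^{-O(d)}$ by Riemann sums takes $n^{O(d)}$ operations and adds an error of at most $\sigma\|f\|_*$. The total error is at most $4\sigma\|f\|_*$, so Lemma 3 applies. □

### 4.2. Comparison with PMAC learning

The reduction of Rosenfeld et al. (2018) first PMAC-learns $f$ with error $\Theta(1/m)$ and then maximizes the surrogate. Both steps had to change.

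The first step requires $\Omega(m)$ samples for $m\le2^n$, even under the uniform distribution on $2^{[n]}$. The functions $c_{[j]}$ and $c_{[j+1]}$ differ on an event of probability $2^{-j-1}$, where one is zero and the other is one. No prediction there is within a finite factor of both. PMAC error below $2^{-j-2}$ therefore requires telling them apart, which takes $\Omega(2^j)$ samples.

The second step can fail even when the average error is nearly $1/m$. Take $\mathcal U_{n,k}$ with $k\le n^{1/4}$ and $m=n2^k$, and let $B$ be half of the ground set. The coverage functions

$$f(S)=c_{[n]\setminus B}(S)+|S\cap B|/n,\qquad g(S)=c_{[n]}(S)+|S\cap B|/n$$

satisfy $\|f-g\|_1=n/m$. With high probability, the candidate that maximizes $g$ consists of $k$ elements of $B$. Its true value is $k/n$, while the best candidate has value at least $1$. This is the overoptimization known from best-of-$N$ sampling (Huang et al., 2025), and it is the reason Algorithm 1 perturbs the candidates.

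## 5. Conclusions

We studied DOPS when the candidates outnumber the samples. Under product distributions, choosing a nearly optimal candidate for a coverage function can take superpolynomially fewer samples than PMAC learning at the corresponding accuracy. The optimal ratio grows logarithmically in $m$ until it reaches the OPS ratio. Coverage functions benefit from $\log M$ quadratically, and general monotone submodular functions only linearly.

We do not know whether the sample complexity of Theorem 1 can be attained in time polynomial in $n$ and $m$. The exact submodular ratio between $1/\theta$ and $1/(1-e^{-\theta})$ also remains open.

# Appendix

## A. Proof of Lemma 1

Parts (a), (b) and (c) are versions of known facts (Feige et al., 2011; Vondrák, 2010; Wolff, 2007). We prove them in the form used above.

**(a)** Add the slots of $x$ in a fixed order. By submodularity, a kept slot gains at least as much after the earlier kept slots as after all earlier slots. The kept slots therefore have expected value at least $f(\emptyset)+t(f(x)-f(\emptyset))\ge tf(x)$. The redrawn slots can only increase the value.

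**(b)** Let $Z_i$ be the value of $Z$ after blanking slot $i$, where $i$ ranges over the slots of all the sets. Then $0\le Z-Z_i\le b$. Fix a maximizing set. Slots outside it have $Z-Z_i=0$. For a slot inside it, $Z-Z_i$ is at most the loss to that set, and these losses sum to at most $Z$ by submodularity. The Efron–Stein inequality gives

$$\operatorname{Var}Z\le\mathbb E\sum_i(Z-Z_i)^2\le b\,\mathbb EZ .$$

**(c)** Let $a=1/\ln n$, and define $c$ by $c/(1+c)=6t/\ell$. The exponents $1+a$ and $1+c$ are conjugate to $\ell$ and $\ell/(6t)$, and $c\le a$. Since $T_t$ is self-adjoint, it suffices to show that

$$\|T_t\varphi\|_{1+a}\le\|\varphi\|_{1+c}.$$

As $c\le a$, this inequality tensorizes by Minkowski's inequality, so we consider one slot. We may assume that $\varphi\ge0$ and $\mathbb E\varphi=1$. Regularity then gives $\varphi\le n$. For $0\le y\le n$,

$$y^{1+a}-1-(1+a)(y-1)\le e\,a(1+a)\,(y\ln y-y+1).$$

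Indeed, both sides vanish together with their derivatives at $y=1$, and the second derivatives compare because $y^a\le e$. Let $\mathrm{Ent}=\mathbb E[\varphi\ln\varphi]$. By convexity,

$$\mathbb E(t\varphi+1-t)^{1+a}\le1+t(\mathbb E\varphi^{1+a}-1)\le1+e\,t\,a(1+a)\,\mathrm{Ent}.$$

Hence $\ln\|T_t\varphi\|_{1+a}\le e\,t\,a\,\mathrm{Ent}$. Jensen's inequality under the density $\varphi$ gives $\ln\mathbb E\varphi^{1+c}\ge c\,\mathrm{Ent}$, so $\ln\|\varphi\|_{1+c}\ge(6t/\ell)\,\mathrm{Ent}$. Finally, $e\,a\le6/\ell$ for $n\ge3$.

**(d)** Parts (a) and (c) with $t=1/12$ give $\|f\|_{2\ell}\le12\|f\|_\ell$. Let $p=\mathcal D(f>2\|f\|_*)$. Markov's inequality, applied to the maximum over $m$ draws, gives $(1-p)^m\ge1/2$. Thus $p\le1/m$. Splitting $f$ at $2\|f\|_*$ and applying Cauchy–Schwarz,

$$\|f\|_{2\ell}\le12\big(2\|f\|_*+m^{-1/(2\ell)}\|f\|_{2\ell}\big).$$

Since $m\ge n^{13}\ge24^{2\ell}$, the right side is at most $24\|f\|_*+\frac12\|f\|_{2\ell}$. □
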